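# Switching Rates in Infinite-Time Relaxation and Sharp Thresholds for Uniform Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infinite-time relaxation theorem of Ingalls, Sontag and Wang approximates a relaxed trajectory on $[0,\infty)$ by chattering faster and faster. It explains why asymptotic stability under all inputs is automatically uniform. This paper studies how fast the chattering has to be. For finite dimensional $C^{1,\alpha}$ systems with inputs in a compact set, every bounded, Lyapunov regular relaxed trajectory can be approximated, from a nearby initial state, with $e^{o(t)}$ switches up to time $t$. Consequently, a globally stable system of this class is uniformly globally asymptotically stable as soon as its solutions converge under all such signals. We then characterize the growth functions $\varphi$ for which, given global stability, it suffices to test the signals with $O(\varphi(t))$ switches. For Lipschitz or $C^1$ systems, $\varphi$ must be superexponential. For $C^{1,\alpha}$ or polynomial systems, it must grow at some positive exponential rate. With finitely many modes, the condition is $\liminf\varphi(t)/t^2>0$ for planar $C^2$ systems and $\int^\infty t^2\varphi(t)^{-2}dt<\infty$ for linear systems.

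# 1 Introduction

Many questions about disturbances and switching concern a system

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U, \tag{1.1}$$

where $x(t)\in\mathbb R^n$, the set $U$ is compact, and $f$ is locally Lipschitz in $x$. When the sets $F(x)=f(x,U)$ are not convex, limits of solutions need not be solutions, and one is led to the relaxed inclusion

$$\dot x(t)\in\operatorname{co}F(x(t)). \tag{1.2}$$

The Filippov–Ważewski Theorem approximates solutions of (1.2) by solutions of (1.1) on compact intervals. Ingalls, Sontag and Wang [10, 11] showed that this can be done on all of $[0,\infty)$ if the initial state may be moved slightly. Their motivation was a basic fact of robust stability [17, 1]: if the origin is stable and attracts every solution of (1.1), then the attraction is uniform with respect to the input.

The approximating inputs oscillate more and more rapidly, and [10, 11] give no bound on how rapidly. Some acceleration is unavoidable. Invariance principles for switched systems [9, 2] prove convergence under all signals having a positive dwell time, and this is known to be weaker than uniform asymptotic stability. Jouan and Naciri [12] show that in the nonuniform case the convergence can be arbitrarily slow. Kundu and Chatterjee [13] give sufficient conditions for convergence in terms of the asymptotic behavior of the switching signal. Thus, as a test for uniform stability, $O(t)$ switches on $[0,t]$ are too few, while unrestricted inputs are enough. To our knowledge the dividing line has not been located, even for linear systems.

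We locate it here. Assume throughout this discussion that the system is globally stable, that is, $|x(t)|\le\gamma(|x(0)|)$ for some $\gamma\in\mathcal K_\infty$. Call a nondecreasing function $\varphi$ *decisive* for a class of systems if convergence under all signals with $O(\varphi(t))$ switches on $[0,t]$ forces uniform global asymptotic stability under all measurable inputs. Theorem 5.3 gives the following necessary and sufficient conditions.

| Class of systems | $\varphi$ is decisive if and only if |
|---|---|
| locally Lipschitz, or $C^1$ (all dimensions) | $t^{-1}\log\varphi(t)\to\infty$ |
| $C^{1,\alpha}$, or smooth, or polynomial (all dimensions) | $\liminf t^{-1}\log\varphi(t)>0$ |
| planar and $C^2$, finitely many modes | $\liminf t^{-2}\varphi(t)>0$ |
| linear, finitely many modes | $\int_1^\infty t^2\varphi(t)^{-2}\,dt<\infty$ |

For linear systems of any dimension $n\ge2$, for instance, $t^{3/2}\log t$ switches are enough and $t^{3/2}$ are not. In the second row more is true: the signals with $e^{o(t)}$ switches are together enough, although no single subexponential bound is.

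The second row rests on a new relaxation theorem, Theorem 3.2. Correcting the chattering errors backward in time, as in [10, 11], costs exponentially many switches, and for some relaxed trajectories this cost cannot be avoided. In a stability proof, however, one is free to choose which nonconvergent relaxed trajectory to approximate. We choose one that is typical for an invariant measure. Along it, the multiplicative ergodic theorem shows that errors can be corrected at subexponential cost. The use of Lyapunov regularity together with a Lyapunov–Perron argument is borrowed from stable manifold theory [5, 16].

Section 2 collects the tools, and Section 3 proves the approximation results. Section 4 gives the examples that establish sharpness, and Section 5 treats stability and output stability. Our polynomial example has dimension seven. We do not determine the threshold for smooth systems of dimensions three to six.

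# 2 Preliminaries

Let $U$ be a compact metric space. Let $f:\mathbb R^n\times U\to\mathbb R^n$ be continuous, and locally Lipschitz in $x$ uniformly in $u$. The system is $C^1$ if $D_xf$ exists and is jointly continuous. It is $C^{1,\alpha}$, $0<\alpha\le1$, if in addition $D_xf$ is locally $\alpha$-Hölder in $x$, uniformly in $u$. When $U=\{1,\dots,m\}$, the fields $f_i=f(\cdot,i)$ are called *modes*. The letters $C,c$ denote positive constants which may change from line to line.

A *relaxed control* is a measurable family $\mu=(\mu_t)_{t\ge0}$ of probability measures on $U$. We write $x(t,\xi,\mu)$ for the solution of

$$\dot x=\int_Uf(x,u)\,d\mu_t(u),\qquad x(0)=\xi .$$

These are exactly the solutions of (1.2), and ordinary inputs correspond to Dirac measures. With the weak* topology, the relaxed controls form a compact metrizable space. Solutions depend continuously on $(\xi,\mu)$, uniformly on compact intervals of existence [20].

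All our constructions take place in a bounded region. In this section and the next we therefore multiply $f$ by a smooth cutoff function equal to $1$ on a large ball. Then $f$ has compact support and a global Lipschitz constant $L$.

**Definition 2.1** A *switching signal* is a piecewise constant input $\sigma:[0,\infty)\to U$ with finitely many switches on each bounded interval. We let $N_\sigma(t)$ be one plus the number of switches in $(0,t]$. The signal is *subexponential* if $\log N_\sigma(t)=o(t)$. A *growth function* is a nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$.

**Definition 2.2** The system (1.1) is *globally stable* (GS) if there is $\gamma\in\mathcal K_\infty$ such that $|x(t,\xi,u)|\le\gamma(|\xi|)$ for all $\xi$, all measurable inputs $u$ and all $t\ge0$. It is *uniformly globally asymptotically stable* (UGAS) if it is GS and, for all $\kappa,\varepsilon>0$, there is $T$ such that $|x(t,\xi,u)|\le\varepsilon$ for all $|\xi|\le\kappa$, all $u$ and all $t\ge T$.

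The first lemma is a finite-time relaxation result with a count of the switches. Matching iterated integrals is the usual route to second order approximation (cf. [19]), and the symmetric blocks in the proof are Strang's [18].

**Lemma 2.3** Fix $T>0$. There is $C$ such that the following holds for each relaxed control $\mu$ and each integer $M\ge1$.

(a) There is a signal $\sigma$ with at most $CM^{n+1}$ pieces on $[0,T]$ such that

$$|x(t,\xi,\sigma)-x(t,\xi,\mu)|\le C/M\qquad\forall\,\xi\in\mathbb R^n,\ t\in[0,T]. \tag{2.1}$$

(b) Suppose there are $m$ modes, all of class $C^2$. Then $\sigma$ can be chosen with at most $2m^2M$ pieces, independently of the modes, so that (2.1) holds and

$$|x(T,\xi,\sigma)-x(T,\xi,\mu)|\le C/M^2\qquad\forall\,\xi\in\mathbb R^n .$$

Here $C$ depends only on $T$ and the $C^2$ norms of the modes.

*Proof.* Divide $[0,T]$ into steps of length $\tau=T/M$. Solutions move by $O(\tau)$ during a step, and an error is amplified by at most $e^{LT}$. It is therefore enough to make the error over one step $[0,\tau]$ of order $\tau^2$ in (a) and $\tau^3$ in (b), uniformly in $\xi$.

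(a) Let $Z$ be a $\tau$-dense set of $O(M^n)$ points in a ball containing the support of $f$. By Carathéodory's theorem in $\mathbb R^{n|Z|}$, there is $\sigma$ with at most $n|Z|+1$ pieces such that

$$\int_0^\tau f(q,\sigma(t))\,dt=\int_0^\tau\!\!\int_Uf(q,u)\,d\mu_t(u)\,dt\qquad\forall\,q\in Z .$$

If $|\xi-q|\le\tau$, the increments of both solutions equal this common integral up to $O(\tau^2)$. Outside the support both solutions are constant.

(b) Put $d\nu_i=\mu_t(\{i\})\,dt$ on $[0,\tau]$. For measures $\nu,\nu'$ on $[0,\tau]$ let

$$I(\nu,\nu')=(\nu\otimes\nu')\{s<t\}+\tfrac12(\nu\otimes\nu')\{s=t\}.$$

Then $I(\nu,\nu')+I(\nu',\nu)=|\nu||\nu'|$, where $|\nu|$ is the total mass. Taylor expansion gives

$$x(\tau,\xi,\mu)=\xi+\sum_i|\nu_i|f_i(\xi)+\sum_{i,j}I(\nu_i,\nu_j)\,Df_j(\xi)f_i(\xi)+O(\tau^3).$$

It suffices to find a signal with the same numbers $|\nu_i|$ and $I(\nu_i,\nu_j)$.

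Richter's theorem [15] says that, given a finite positive measure and $m$ bounded Borel functions, some positive measure with at most $m$ atoms, and no other mass, gives these functions the same integrals. Replace $\nu_1$ by such a measure, preserving $|\nu_1|$ and $I(\nu_1,\nu_j)$ for $j\ne1$. By the identity above, all the numbers in question are preserved. Do the same in turn for $\nu_2,\dots,\nu_m$.

Now go through the locations $s$ of the atoms in increasing order. At each of them run the modes in the order $1,\dots,m,m,\dots,1$, giving each occurrence of mode $i$ the duration $\frac12\nu_i(\{s\})$. By symmetry, this block contributes $\frac12\nu_i(\{s\})\nu_j(\{s\})$ to the $(i,j)$ iterated integral. The resulting signal has length $\tau$, at most $2m^2$ nontrivial pieces, and the required integrals. ∎

By part (a), the GS estimate holds for all relaxed controls as soon as it holds for signals with finitely many switches. Thus GS does not depend on the class of signals used. Also by part (a), a system with a relaxed trajectory bounded away from the origin is not UGAS.

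The second lemma is a form of the Lyapunov–Perron method. For a matrix $\Lambda$, let $\Pi^s$ and $\Pi^u$ be the spectral projections for the eigenvalues of modulus $<1$ and $\ge1$, respectively. Set

$$G(l)=\Lambda^{l-1}\Pi^s\quad(l\ge1),\qquad G(l)=-\Lambda^{l-1}\Pi^u\quad(l\le0),$$

where negative powers are taken on the range of $\Pi^u$.

**Lemma 2.4** For $k\ge0$, let $g_k:\{|v|\le\rho_k\}\to\mathbb R^n$ be continuous with $|g_k|\le\delta_k$. Suppose that

$$\sum_{j\ge0}\|G(k-j)\|\,\delta_j\le\rho_k\qquad\forall\,k\ge0 .$$

Then the recursion $v_{k+1}=\Lambda v_k+g_k(v_k)$ has a solution with $|v_k|\le\rho_k$ for all $k$.

*Proof.* The map $(v_k)\mapsto\big(\sum_jG(k-j)g_j(v_j)\big)$ sends the compact convex set $\prod_k\{|v|\le\rho_k\}$ continuously into itself. It has a fixed point by the Schauder–Tychonoff theorem. The fixed point solves the recursion, because $G(l+1)-\Lambda G(l)$ is the identity for $l=0$ and is zero otherwise. ∎

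# 3 Approximations with Few Switches

Consider a $C^1$ system and a bounded relaxed trajectory $z=x(\cdot,\xi,\mu)$. For integers $k\ge0$, put $X_k=D_\xi x(k,\xi,\mu)$.

**Definition 3.1** The pair $(\xi,\mu)$ is *(Lyapunov) regular* if there is a symmetric positive definite matrix $\Lambda$ such that $Q_k=X_k\Lambda^{-k}$ satisfies $\log\|Q_k^{\pm1}\|=o(k)$.

We can now state the relaxation theorem. Part (a) is the construction of [10, 11] with a count of the switches. The main assertion is part (b).

**Theorem 3.2** *Let $z=x(\cdot,\xi,\mu)$ be a bounded relaxed trajectory on $[0,\infty)$. Let $r:[0,\infty)\to(0,1]$ be nonincreasing, with $\log r(t)=o(t)$. Then there are a switching signal $\sigma$ and a solution $x(\cdot)$ of (1.1) with input $\sigma$ such that*

$$|x(t)-z(t)|\le r(t)\qquad\forall\,t\ge0,$$

*and the following holds.*

*(a) In general, one can take $\log N_\sigma(t)=O(t)$.*

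*(b) If the system is $C^{1,\alpha}$ and $(\xi,\mu)$ is regular, one can take $\sigma$ subexponential.*

*Proof.* Given numbers $\varepsilon_k\in(0,1]$, use Lemma 2.3(a) to define $\sigma$ on each interval $[k,k+1)$. It has at most $C\varepsilon_k^{-n-1}$ pieces there, and solutions for $\sigma$ and for $\mu$ which agree at time $k$ differ by at most $\varepsilon_k$ on $[k,k+1]$. It remains to choose the $\varepsilon_k$ and the initial state.

(a) Let $\varepsilon_k=\eta e^{-(L+1)k}$, and let $x_l$ be the solution for $\sigma$ with $x_l(l)=z(l)$. Then $|x_l-z|\le\varepsilon_l$ on $[l,l+1]$. Gronwall's inequality, applied backward from time $l+1$, gives

$$|x_{l+1}(t)-x_l(t)|\le e^{L(l+1)}\varepsilon_l=\eta e^{L-l},\qquad0\le t\le l+1 .$$

Hence $x_l$ converges to a solution $x$ with $|x(t)-z(t)|\le C\eta e^{-t}$. For small $\eta$ this is at most $r(t)$.

(b) Let $\Phi_k$ and $\widetilde\Phi_k$ be the solution maps from time $k$ to time $k+1$ for $\mu$ and for $\sigma$. By Gronwall's inequality the derivatives $D\Phi_k$ are $\alpha$-Hölder, uniformly in $k$. Also

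$$D\Phi_k(z(k))\,Q_k=X_{k+1}\Lambda^{-k}=Q_{k+1}\Lambda .$$

Substitute $x(k)=z(k)+Q_kv_k$ in the equation $x(k+1)=\widetilde\Phi_k(x(k))$. It becomes

$$v_{k+1}=\Lambda v_k+g_k(v_k),\qquad|g_k(v)|\le H_k\big(|v|^{1+\alpha}+\varepsilon_k\big). \tag{3.1}$$

Here $g_k$ is continuous. The numbers $H_k\ge\max\{1,\|Q_k\|\}$ do not depend on the $\varepsilon_k$, and by regularity they can be chosen with $\log H_k=o(k)$.

Let $\theta\in(0,1)$ be an upper bound for those eigenvalues of $\Lambda$ that are less than $1$. Since $\Lambda$ is symmetric, $\|G(l)\|\le\theta^{l-1}$ for $l\ge1$, and $\|G(l)\|\le1$ for $l\le0$. Choose a nonincreasing sequence $b_k\in(0,1]$ with $\log b_k=o(k)$ such that

$$4(k+1)^2H_kb_k^\alpha\le\theta,\qquad2e^LH_kb_k\le r(k+1). \tag{3.2}$$

Define $\rho_k=\inf_{j\ge0}\theta^{-j}b_{k+j}$. Then

$$\theta\rho_k\le\rho_{k+1}\le\rho_k\le b_k .$$

For every $\eta>0$ with $e^{-\eta}\ge\theta$ we have $b_k\ge c_\eta e^{-\eta k}$, and hence $\rho_k\ge c_\eta e^{-\eta k}$. Therefore $\log\rho_k=o(k)$.

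Take $\varepsilon_k=\rho_k^{1+\alpha}$, so that $\sigma$ is subexponential. By (3.1) and (3.2), for $|v|\le\rho_k$,

$$|g_k(v)|\le2H_k\rho_k^{1+\alpha}\le\frac{\rho_{k+1}}{2(k+1)^2}=:\delta_k .$$

We have $\theta^{k-1-j}\rho_{j+1}\le\rho_k$ for $j<k$, and $\rho_{j+1}\le\rho_k$ for $j\ge k$. Thus

$$\sum_j\|G(k-j)\|\delta_j\le\rho_k\sum_j\frac1{2(j+1)^2}<\rho_k .$$

Lemma 2.4 gives a solution of (3.1) with $|v_k|\le\rho_k$. On $[k,k+1]$, the corresponding solution of (1.1) satisfies

$$|x(t)-z(t)|\le\varepsilon_k+e^LH_k\rho_k\le r(k+1)\le r(t).$$

∎

Regularity cannot be omitted in part (b), as Remark 4.2 will show. However, regular trajectories are plentiful. For a compact set $K\subset\mathbb R^n$, let

$$\Omega_K=\{(\xi,\mu):x(t,\xi,\mu)\in K\ \ \forall\,t\ge0\},\qquad S(\xi,\mu)=\big(x(1,\xi,\mu),\mu_{1+\cdot}\big).$$

The set $\Omega_K$ is compact and metrizable, and $S$ maps it continuously into itself.

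**Proposition 3.3** For a $C^1$ system, the regular pairs have full measure for every $S$-invariant Borel probability measure on $\Omega_K$. In particular, $\Omega_K$ contains a regular pair whenever it is nonempty.

*Proof.* The matrices $X_k$ form a measurable cocycle over $S$, and $\|X_1^{\pm1}\|\le e^L$. The multiplicative ergodic theorem [16, Theorem 1.6] gives two conclusions at almost every point. First, $\Lambda=\lim(X_k^\top X_k)^{1/2k}$ exists. Second, $k^{-1}\log|X_kv|\to\log\lambda$ for each eigenvector $v$ of $\Lambda$ with eigenvalue $\lambda$. Here $\Lambda$ is positive definite, since $\|X_k^{-1}\|\le e^{Lk}$.

The second conclusion gives $\log\|Q_k\|=o(k)$, and the first gives $\log|\det Q_k|=o(k)$. Cramer's rule then gives $\log\|Q_k^{-1}\|=o(k)$. If $\Omega_K\ne\emptyset$, an invariant probability measure exists by the Krylov–Bogolyubov theorem. ∎

Closed relaxed trajectories can be followed at polynomial cost, if one does not insist on their time parametrization.

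**Proposition 3.4** Suppose that $n\ge2$ and that there are finitely many modes, all of class $C^2$. Let $z=x(\cdot,p,\mu)$ satisfy $z(T)=p$ for some $T>0$. Then there are a signal with $N_\sigma(t)=O(t^n)$ and a solution for it whose distance to $z([0,T])$ tends to zero.

*Proof.* If some mode vanishes at a point of $z([0,T])$, use a constant signal. Otherwise, choose a mode $i$ whose weight $\mu_t(\{i\})$ is not almost everywhere zero on $[0,T]$. Let $X(t)=D_\xi x(t,p,\mu)$. For some $s\in(0,T)$,

$$b:=X(T)\int_0^sX(t)^{-1}f_i(z(t))\,\mu_t(\{i\})\,dt\ne0 .$$

Let $\Phi(\xi,a)$ be the time-$T$ map for $\mu$ when $f_i$ is replaced by $(1+a)f_i$ during $[0,s]$. This map is $C^2$, with $\Phi(p,0)=p$ and $\partial_a\Phi(p,0)=b$. The implicit function theorem gives a $C^2$ function $a(\xi)$ near $p$, with $a(p)=0$, such that

$$\langle b,\Phi(\xi,a(\xi))-p\rangle=0 .$$

The derivative $\Lambda$ of $\xi\mapsto\Phi(\xi,a(\xi))$ at $p$ is therefore singular, and $\Pi^u$ has rank at most $n-1$. Consequently $\|G(l)\|\le C(1+|l|)^{n-2}$ for $l\le0$, while $G(l)$ decays exponentially as $l\to+\infty$.

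Put $\rho_k=\eta(k+1)^{1-n}$. Apply Lemma 2.3(b) on $[0,s]$ and on $[s,T]$, with $M=\lceil1/\rho_k\rceil$. This gives a signal $\sigma_k$ with $O(1/\rho_k)$ pieces. Its time-$T$ map $\widetilde\Phi_k(\xi,a)$, for the modified modes, is within $C\rho_k^2$ of $\Phi(\xi,a)$ for all $|a|\le\frac12$. Hence the continuous map

$$g_k(v)=\widetilde\Phi_k(p+v,a(p+v))-p-\Lambda v$$

satisfies $|g_k(v)|\le C\rho_k^2$ for $|v|\le\rho_k$. Moreover

$$\sum_j\|G(k-j)\|\rho_j^2\le C\eta^2\Big((k+1)^{2-2n}+\sum_{j\ge k}(j+1)^{-n}\Big)\le C\eta\rho_k .$$

For small $\eta$, Lemma 2.4 gives points $\xi_k$ with $|\xi_k-p|\le\rho_k$ and $\xi_{k+1}=\widetilde\Phi_k(\xi_k,a(\xi_k))$.

Following $(1+a)f_i$ for a time $\tau$ traces the same arc as following $f_i$ for the time $(1+a)\tau$. Thus $\xi_k$ is joined to $\xi_{k+1}$ by a solution of (1.1) which has $O((k+1)^{n-1})$ pieces and a duration between $T/2$ and $3T/2$. By (2.1), it stays within $O(\rho_k)$ of $z([0,T])$. Concatenating these solutions proves the claim. ∎

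# 4 Examples

Each of the four examples below has $U=\{-1,1\}$, and is GS but not UGAS. In each case we bound from below the number of switches along a solution that fails to converge. The common source of the bounds is that slow chattering leaves a ripple.

**Lemma 4.1** (a) Let an interval $I$ of length $T$ be divided into at most $M$ pieces, on each of which $y$ is $C^1$. Suppose that on each piece either $\dot y\ge c$ whenever $|y|\le c$, or $\dot y\le-c$ whenever $|y|\le c$. Then

$$\int_Iy^2\ge\frac{c^2T}2\min\Big\{1,\frac T{4M}\Big\}^2 .$$

(b) Let $\dot y=-y+\sigma(t)q(t)$, where $q\ge1$ is continuous and $\sigma$ is a signal with values $\pm1$. Then $y\ne0$ almost everywhere, and

$$\int_{t-1}^ty^2\ge\frac1{128\,N_\sigma(t)^2}\qquad\forall\,t\ge1 . \tag{4.1}$$

Suppose also that $\dot w=a(t)w+y^2$ with $a$ and $w$ bounded, and put $A(t)=\int_0^ta$. Then, for some $C$,

$$\min\{A(t_1),A(t_2)\}-A(s)\le2\log N_\sigma(t_2)+C\qquad\forall\,0\le t_1\le s\le t_2 . \tag{4.2}$$

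*Proof.* Let $\varepsilon=c\min\{1,T/(4M)\}$. On each piece, $y$ passes through the strip $|y|\le\varepsilon$ at most once, and takes a time at most $2\varepsilon/c$ to do so. Hence $|y|>\varepsilon$ on at least half of $I$. This proves (a). With $c=\frac12$ it gives (4.1), and shows that $y$ has at most one zero on each piece.

If $t_2<s+1$, then (4.2) holds because $A$ is Lipschitz. Otherwise it follows from (4.1), the boundedness of $w$, and

$$e^{-A(t_2)}w(t_2)-e^{-A(t_1)}w(t_1)=\int_{t_1}^{t_2}e^{-A}y^2\ge c\,e^{-A(s)}\int_s^{s+1}y^2 .$$

∎

**Remark 4.2** Consider $\dot a=-a+u_2$, $\dot w=aw+y^2$, $\dot y=-y+u_1$, with $u_1,u_2=\pm1$. Take a relaxed trajectory with $w=y=0$ and $u_2=(-1)^j$ on $[2^j,2^{j+1})$. Along any solution within distance $\frac14$ of it, and for large odd $j$, the function $A$ falls by at least $2^{j-1}$ on $[2^j,2^{j+1}]$. It rises by at least as much on the next dyadic interval. By (4.2), following this bounded relaxed trajectory takes exponentially many switches. □

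**Example 4.3 (linear)** Consider

$$\dot x_1=-ux_2,\qquad\dot x_2=ux_1-x_2 ,$$

a marginal case of the planar theory in [3]. Since $\frac d{dt}|x|^2=-2x_2^2$, the system is GS. It is not UGAS, because $(1,0)$ is a relaxed equilibrium.

Suppose that a solution for $\sigma$ does not tend to $0$. Then $x_2\in L^2$ and $\dot x_2$ is bounded, so $x_2\to0$ and $x_1$ has a nonzero limit. Lemma 4.1(a) applies to $x_2$ on $[2^k,2^{k+1}]$ for all large $k$. Summing over $k$ gives

$$\sum_k\frac{8^k}{N_\sigma(2^k)^2}<\infty . \tag{4.3}$$

□

**Example 4.4 (planar)** On $\mathbb C=\mathbb R^2$ consider

$$\dot\zeta=\big(iu-|\zeta-1|^2\big)\zeta .$$

Here $|\zeta|$ is nonincreasing and $1$ is a relaxed equilibrium. If a solution for $\sigma$ does not tend to $0$, then $\zeta-1\in L^2$, so $\zeta\to1$. The function $\rho=\log|\zeta|\ge0$ satisfies $\dot\rho=-|\zeta-1|^2\le-\rho^2$. Hence

$$\int_t^{2t}(\operatorname{Im}\zeta)^2\le\rho(t)\le1/t .$$

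Lemma 4.1(a), with $c=\frac12$, now gives

$$N_\sigma(2t)\ge t^2/12\qquad\text{for all large }t. \tag{4.4}$$

□

**Example 4.5 (polynomial)** Let $\varphi$ be a growth function with $\liminf t^{-1}\log\varphi(t)=0$. We give a polynomial system on $\mathbb R^7$, depending on a parameter $\omega>0$. For a residual set of $\omega$, all of its solutions with $N_\sigma=O(\varphi)$ converge to $0$.

The state is $(\zeta_1,\zeta_2,p,w,y)\in\mathbb C^2\times\mathbb R^3$. Put

$$D=\tfrac19(5-4\operatorname{Re}\zeta_1)(5-4\operatorname{Re}\zeta_2),\qquad E=\frac d{dt}\Big|_{t=0}D(e^{it}\zeta_1,e^{i\omega t}\zeta_2),$$

$$\Psi=(|\zeta_1|^2-1)^2+(|\zeta_2|^2-1)^2+(pD-1)^2+w^2,$$

and consider

$$\begin{aligned}
\dot\zeta_1&=(i-\Psi)\zeta_1, &\dot\zeta_2&=(i\omega-\Psi)\zeta_2, &\dot p&=-Ep^2-\Psi\,(p+p^3),\\
\dot w&=(p-1-\Psi)w+y^2,\quad &\dot y&=-y+u|\zeta_1|^2 .\quad
\end{aligned}$$

*Stability.* The two modes have the same Hurwitz linearization at $0$, so the origin is uniformly stable. The moduli $|\zeta_j|$ are nonincreasing, which bounds $y$. There is $c>0$ such that $\Psi\ge c$ whenever $|p|\ge1/c$, because $D$ is bounded away from zero near $|\zeta_1|=|\zeta_2|=1$. This bounds $p$, and then $\Psi\ge w^2$ bounds $w$. All these bounds are uniform on bounded sets of initial states, so the system is GS. It is not UGAS, since it has relaxed trajectories with $|\zeta_j|=1$, $p=1/D$ and $w=y=0$.

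*Nonconvergent solutions.* If $\int_0^\infty\Psi=\infty$, then $\zeta_j\to0$. In that case $E\to0$ and eventually $\Psi\ge1$, so that $p$, $y$ and then $w$ tend to $0$.

Suppose instead that $\int_0^\infty\Psi<\infty$. Then $|\zeta_j|$ decreases to $1$, and both $|\zeta_j|-1$ and $pD-1$ belong to $L^2$. The arguments of $\zeta_1,\zeta_2$ are $\theta(t)=\theta(0)+(t,\omega t)$. Therefore $p-P(\theta(\cdot))\in L^2$, where

$$P(\theta)=\frac1{D(e^{i\theta_1},e^{i\theta_2})}=\sum_{k\in\mathbb Z^2}2^{-|k_1|-|k_2|}e^{i\langle k,\theta\rangle}$$

is a product of two Poisson kernels. By the Cauchy–Schwarz inequality,

$$\int_0^t(p-1-\Psi)=A_0(t)+O(1+\sqrt t),\qquad A_0(t):=\int_0^t\big(P(\theta(s))-1\big)ds .$$

Define

$$\Delta(\omega,T)=\min_{\theta(0)}\ \max_{0\le t_1\le s\le t_2\le T}\big(\min\{A_0(t_1),A_0(t_2)\}-A_0(s)\big),$$

which is continuous in $\omega$. By (4.2), every nonconvergent solution satisfies, for some $C$,

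$$\Delta(\omega,T)\le2\log N_\sigma(T)+C\sqrt T\qquad\forall\,T\ge1 . \tag{4.5}$$

*Choice of $\omega$.* Fix coprime positive integers $m,l$, and take $\omega=m/l+4\pi/(lT)$. The phase $\psi=l\theta_2-m\theta_1$ then has speed $4\pi/T$.

The harmonics of $P-1$ for which $k$ is a multiple of $(-m,l)$ add up to $B'(\psi)$, where $B$ is a nonconstant $2\pi$-periodic function. All other harmonics satisfy $|k_1+k_2m/l|\ge1/l$. Their sum is therefore the derivative of a smooth function $W$ on the torus in the direction $(1,m/l)$. Along $\theta(t)$ this sum equals $\frac d{dt}W(\theta(t))+O(1/T)$. Hence

$$A_0(t)=\frac T{4\pi}\big(B(\psi(t))-B(\psi(0))\big)+O(1),\qquad0\le t\le T,$$

with a constant depending only on $m$ and $l$. During $[0,T]$ the phase makes two full turns, so $B(\psi)$ passes in order through its maximum, its minimum and its maximum. Thus $\Delta(\omega,T)\ge cT-C$, with $c,C$ depending only on $m$ and $l$.

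Let $T\to\infty$ along a sequence on which $\log\varphi(T)=o(T)$. This shows that, for every integer $k\ge1$, the open set

$$\big\{\omega>0:\ \Delta(\omega,T)>k\big(\log\varphi(T)+\sqrt T\big)\text{ for some }T\ge k\big\}$$

accumulates at every positive rational. It is therefore dense. For $\omega$ in the intersection of these sets, (4.5) is incompatible with $N_\sigma=O(\varphi)$. □

The last example shows that the Hölder condition on the derivative is essential. Its base is a skew product of the kind introduced by Furstenberg [8]. The failure of stable manifold theory in the $C^1$ class goes back to Pugh [14]; see also [6].

**Example 4.6 ($C^1$)** Let $\varphi$ be a growth function with $\liminf t^{-1}\log\varphi(t)<\infty$. We construct a $C^1$ system on $\mathbb R^{11}$ all of whose solutions with $N_\sigma=O(\varphi)$ converge to $0$. Choose $\lambda\ge1$ such that $\varphi(T)\le e^{\lambda T/11}$ for arbitrarily large $T$.

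*The base.* For $k\ge1$, let $\chi_k$ be a smooth $2\pi$-periodic function with range $[0,7]$ which vanishes except on a fraction $2^{-k-3}$ of each period. Start with $I_0=[1,2]$ and $T_0=1$.

At step $k$, pick a rational $m_k/l_k$ in the interior of $I_{k-1}$, and write $d_k=l_k\omega-m_k$. Choose a nondegenerate compact interval $I_k\subset I_{k-1}$ which does not contain this rational, but is so close to it that

$$|d_k|\,\|\chi_k\|_{C^2}\,(l_k+m_k+T_{k-1})\le2^{-k-3}\qquad\forall\,\omega\in I_k .$$

Then choose $T_k\ge T_{k-1}+1$ such that $\varphi(T_k)\le e^{\lambda T_k/11}$ and $T_k\ge2\pi/|d_k|$ for all $\omega\in I_k$.

Fix $\omega\in\bigcap I_k$. With $\psi_k=l_k\theta_2-m_k\theta_1$, the function

$$g(\theta)=\sum_kd_k\chi_k'(\psi_k)$$

is $C^1$ on the torus. Let $\dot\theta=(1,\omega)$ and $\dot\beta=g(\theta)$, with arbitrary initial values, and put $\beta_k=\beta-\sum_{j\le k}\chi_j(\psi_j)$.

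By construction, $|\dot\beta_k|\le1/(16T_k)$. On an interval of length $T_k$, each $\chi_j(\psi_j)$ with $j\le k$ is nonzero on a fraction at most $2^{-j-2}$. Hence $\beta=\beta_k$ on at least three quarters of that interval, and

$$\int_s^{s+T_k}\cos\big(\beta(t)-\beta_k(s)\big)\,dt\ge T_k/3\qquad\forall\,s\ge0 . \tag{4.6}$$

Moreover $\beta_k=\beta_{k+1}+\chi_{k+1}(\psi_{k+1})$. Since $7-\frac1{16}>2\pi$, it follows that

$$\beta_k\text{ takes every value modulo }2\pi\text{ on each interval of length }T_{k+1}. \tag{4.7}$$

*The system.* Let $\tilde g(\zeta_1,\zeta_2)$ be a $C^1$ function on $\mathbb C^2$ equal to $g(\arg\zeta_1,\arg\zeta_2)$ when $|\zeta_1|,|\zeta_2|\ge1$. Choose a $C^1$ function $b$ on $[0,\infty)$ with $b(0)=b'(0)=0$ and $0\le b(r)\le r$, such that

$$b(r)\ge r/k\qquad\text{whenever }k\ge2\text{ and }r\ge\exp(-T_{k+1}^2). \tag{4.8}$$

For this it suffices to let $b'\le1$ be nondecreasing and tend to zero slowly enough at $0$. On $\mathbb C^3\times\mathbb R^4\times\mathbb R$, put $\Psi=\sum_{j=1}^3(|\zeta_j|^2-1)^2+|w|^2$ and consider

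$$\begin{aligned}
&\dot\zeta_1=(i-\Psi)\zeta_1,\qquad\dot\zeta_2=(i\omega-\Psi)\zeta_2,\qquad\dot\zeta_3=(i\tilde g-\Psi)\zeta_3,\qquad\dot y=-y+u|\zeta_1|^2,\\
&\dot w_j=\big(\lambda\operatorname{Re}(i^j\zeta_3)-\Psi\big)w_j+b(|w|)+y^2,\qquad j\in\mathbb Z/4\mathbb Z .
\end{aligned}$$

This system is $C^1$. As in Example 4.5, it is GS, because the modes share a Hurwitz linearization and $\Psi\ge|w|^2$. It has relaxed trajectories with $|\zeta_j|=1$, $w=0$ and $y=0$. If $\int_0^\infty\Psi=\infty$, then $\zeta_j\to0$ and $y\to0$. In that case $\frac d{dt}|w|\le(-1+o(1))|w|+2y^2$, so the solution tends to $0$.

*Nonconvergent solutions.* Suppose that $\int_0^\infty\Psi<\infty$. Then $|\zeta_j|\ge1$, the functions $|\zeta_j|-1$ and $w$ are in $L^2$, and $\beta=\arg\zeta_3$ satisfies (4.6) and (4.7). The Lipschitz functions $A_j(t)=\int_0^t(\lambda\operatorname{Re}(i^j\zeta_3)-\Psi)$ satisfy

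$$A_j(t)-A_j(s)=\lambda\int_s^t\cos(\beta+j\pi/2)+O(1+\sqrt{t-s}),$$

and

$$\frac d{dt}\big(e^{-A_j}w_j\big)=e^{-A_j}\big(b(|w|)+y^2\big)>0\quad\text{a.e.} \tag{4.9}$$

So each $w_j$ eventually has a fixed nonzero sign. We claim that all four signs are negative.

If $w_j$ and $w_{j+2}$ are both eventually positive, then $w_jw_{j+2}\ge ce^{A_j+A_{j+2}}$ for large $t$. Since $A_j+A_{j+2}=-2\int_0^t\Psi$ is bounded, this contradicts $w\in L^2$.

Suppose that $w_j<0<w_{j+2}$ on $[s_0,\infty)$, and let $k$ be large. By (4.7), there is $s\in[s_0+1,s_0+1+T_{k+1}]$ with $\beta_k(s)+j\pi/2\equiv\pi$ modulo $2\pi$. Put $t=s+T_k$. By (4.6), between times $s$ and $t$ the function $A_j$ falls and $A_{j+2}$ rises, each by at least $\lambda T_k/4$. Integrating (4.9) gives

$$|w_j(s)|\ge ce^{\lambda T_k/4}\int_t^{t+1}b(|w|),\qquad w_{j+2}(t)\ge ce^{\lambda T_k/4}\int_{s-1}^sb(|w|).$$

By (4.9) again, $|w|\ge c\,w_{j+2}(t)$ on $[t,t+1]$, and $|w|\ge c|w_j(s)|$ on $[s-1,s]$. Also $w_{j+2}(\tau)\ge ce^{-C\tau}\ge\exp(-T_{k+1}^2)$ for $\tau\in[s_0,t+1]$, so (4.8) applies on both intervals. Combining these facts,

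$$|w_j(s)|\ge ck^{-2}e^{\lambda T_k/2}|w_j(s)| ,$$

with $c$ independent of $k$. Since $T_k\ge k$, this is false for large $k$. The claim is proved.

It now follows from (4.9) that $\int_0^\infty e^{-A_j}y^2<\infty$ for all four $j$. By (4.6), $\big|\int_0^{T_k}e^{i\beta}\big|\ge T_k/3$. Hence, for each large $k$, some $j$ satisfies $A_j(T_k)\le-\lambda T_k/5$. Then (4.1) gives

$$N_\sigma(T_k)\ge ce^{\lambda T_k/10},$$

which is incompatible with $N_\sigma=O(\varphi)$. □

# 5 Uniform Stability

The link between the approximation results and stability is the following lemma. It turns arbitrarily long transients into a single solution which persists forever and has few switches.

**Lemma 5.1** Let $K\subset\mathbb R^n$ be compact. Suppose that for every $T$ some solution of (1.1) stays in $K$ during $[0,T]$. Then there are a switching signal $\sigma$ and a solution for it on $[0,\infty)$ whose distance to $K$ tends to zero, such that:

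(i) $\log N_\sigma(t)=O(t)$ in general;

(ii) $\sigma$ is subexponential, if the system is $C^{1,\alpha}$;

(iii) $N_\sigma(t)=O(t^2)$, if $n=2$ and there are finitely many modes, all of class $C^2$.

*Proof.* For each $T$, the pairs $(\xi,\mu)$ whose trajectories stay in $K$ during $[0,T]$ form a nonempty compact set. These sets decrease with $T$, so $\Omega_K\ne\emptyset$. Parts (i) and (ii) follow from Theorem 3.2 with $r(t)=1/(1+t)$, together with Proposition 3.3.

For (iii), by Proposition 3.4 it suffices to find a closed relaxed trajectory in $K$, possibly constant. This is the Poincaré–Bendixson argument (cf. [7, §13]). The map $S$ has a recurrent point in $\Omega_K$. Let $z$ be its trajectory and let $p=z(0)$. We are done if $0\in\operatorname{co}F(p)$ or if $z$ is not injective.

Otherwise, there is a short segment through $p$ which all modes cross in the same direction. Since $z$ is injective, the Jordan curve theorem shows that its successive crossings are strictly monotone along the segment. By recurrence they accumulate at the first crossing $p$, a contradiction. ∎

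**Definition 5.2** A growth function $\varphi$ is *decisive* for a class of systems if a GS system in the class is UGAS whenever

$$x(t,\xi,\sigma)\to0\qquad\text{for all }\xi\text{ and all signals with }N_\sigma(t)=O(\varphi(t)).$$

**Theorem 5.3** *A GS system of class $C^{1,\alpha}$ is UGAS if and only if all its solutions for subexponential signals converge to $0$. Moreover, a growth function $\varphi$ is decisive*

*(i) for the locally Lipschitz systems, or for the $C^1$ systems, if and only if $t^{-1}\log\varphi(t)\to\infty$;*

*(ii) for the $C^{1,\alpha}$ systems, or for the polynomial systems, if and only if $\liminf_{t\to\infty}t^{-1}\log\varphi(t)>0$;*

*(iii) for the planar $C^2$ systems with finitely many modes, if and only if $\liminf_{t\to\infty}t^{-2}\varphi(t)>0$;*

*(iv) for the linear systems with finitely many modes in any given dimension $n\ge2$, if and only if $\int_1^\infty t^2\varphi(t)^{-2}dt<\infty$.*

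*In (i) and (ii) the dimension is unrestricted. In all four cases the condition is already necessary for systems with two modes.*

*Proof.* By monotonicity, the condition in (iv) is equivalent to

$$\sum_j8^j\varphi(2^j)^{-2}<\infty . \tag{5.1}$$

*Necessity.* For (i) and (ii), use Examples 4.6 and 4.5, respectively. For (iii), use (4.4). For (iv), use (4.3), after adding equations $\dot x_j=-x_j$ if $n>2$. In each case, when the stated condition fails, no signal with $N_\sigma=O(\varphi)$ has a nonconvergent solution, although the system is GS and not UGAS.

*Sufficiency in (i)–(iii), and the first assertion.* Suppose that the system is GS but not UGAS. Then there are $\kappa,\varepsilon>0$ and solutions with $|x(0)|\le\kappa$ and $|x(T)|>\varepsilon$ for arbitrarily large $T$. By GS, each of them stays in the compact set

$$K=\{\xi:\gamma^{-1}(\varepsilon)\le|\xi|\le\gamma(\kappa)\}$$

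during $[0,T]$. Lemma 5.1 gives a solution which does not converge to $0$. Its signal is subexponential in the $C^{1,\alpha}$ case, and it satisfies $N_\sigma=O(\varphi)$ under each of the stated conditions.

*Sufficiency in (iv).* Again suppose that the system is GS but not UGAS. Following Barabanov [4], let

$$V_k(\xi)=\max_\mu|x(k,\xi,\mu)|,\qquad V=\limsup_{k\to\infty}V_k .$$

These are seminorms, bounded by $\gamma(1)|\xi|$. If $V$ were zero, then $V_k$ would tend to zero on a basis, and the system would be UGAS. So we may fix $\xi_0$ with $V(\xi_0)>0$.

We have $V_{k+1}(\xi)=\max_\mu V_k(x(1,\xi,\mu))$. The $V_k$ are uniformly Lipschitz, and the relaxed controls form a compact set. Passing to a subsequence, we find for each $\xi$ a relaxed control $\mu$ with

$$V(x(1,\xi,\mu))\ge V(\xi). \tag{5.2}$$

Put $\nu_k=\inf_{j\ge k}2^{-j}\varphi(2^j)$. This sequence is nondecreasing, and by (5.1),

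$$\sum_{k\ge0}2^k\nu_k^{-2}\le\sum_{k\ge0}2^k\sum_{j\ge k}4^j\varphi(2^j)^{-2}\le2\sum_{j\ge0}8^j\varphi(2^j)^{-2}<\infty .$$

In particular $\nu_0>0$.

Starting from $\xi_0$, build a signal one unit interval at a time. On a unit interval contained in $[2^k,2^{k+1}]$, choose $\mu$ by (5.2) for the current state. Replace it by the signal of Lemma 2.3(b) with $M=\lceil R\nu_k\rceil$, where $R$ is a large constant. On $[0,1]$ use $k=0$.

The solution remains in the ball of radius $\gamma(|\xi_0|)$. Hence $V$ decreases by at most $C(R\nu_k)^{-2}$ on each such interval, with $C$ independent of $R$ and $k$. For large $R$, the total decrease is less than $V(\xi_0)/2$, so the solution does not converge to $0$. Finally, for $t\in[2^j,2^{j+1})$,

$$N_\sigma(t)\le C\sum_{k\le j}2^k\nu_k\le C2^j\nu_j\le C\varphi(t).$$

∎

The same argument applies to outputs. For $C^{1,\alpha}$ systems with bounded states, it strengthens [11, Proposition 5.3], since attractivity need only be assumed for subexponential signals.

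**Proposition 5.4** Let (1.1) be $C^{1,\alpha}$, and let $h:\mathbb R^n\to\mathbb R^p$ be continuous. Assume the following:

- solutions starting in a bounded set are bounded on $[0,\infty)$, uniformly over that set and over all inputs;
- for each $\varepsilon>0$ there is $\delta>0$ such that $|h(\xi)|\le\delta$ implies $|h(x(t,\xi,u))|\le\varepsilon$ for all $t\ge0$ and all $u$;
- $h(x(t,\xi,\sigma))\to0$ for all $\xi$ and all subexponential signals $\sigma$.

Then $h(x(t,\xi,u))\to0$ uniformly over bounded sets of initial states and all measurable inputs.

*Proof.* Otherwise, for some $R$ and some $\delta>0$, there are solutions which stay arbitrarily long in the compact set $\{|\xi|\le R,\ |h(\xi)|\ge\delta\}$. Lemma 5.1(ii) then contradicts the third assumption. ∎

There is a corresponding statement for input-to-state stability, where the inputs range over $\mathbb R^m$.

**Proposition 5.5** Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be $C^2$, and let $\gamma\in\mathcal K_\infty$. Suppose that $|x(t,\xi,u)|\le\gamma(|\xi|)+\gamma(\|u\|_\infty)$ for all $t\ge0$, all $\xi$ and all bounded measurable $u$. Suppose also that

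$$\liminf_{t\to\infty}|x(t,\xi,\sigma)|\le\gamma(\|\sigma\|_\infty)$$

for all $\xi$ and all bounded subexponential signals $\sigma$. Then the system is input-to-state stable.

*Proof.* By [17, Theorem 1], the first estimate implies input-to-state stability provided that $\inf_t|x(t,\xi,u)|\le\gamma(\|u\|_\infty)$ for all $\xi$ and all bounded measurable $u$. If this fails for some input $u$, then a solution stays forever in a compact subset of $\{|\xi|>\gamma(\|u\|_\infty)\}$. Apply Lemma 5.1(ii), with $U$ the closed ball of radius $\|u\|_\infty$. The resulting signal contradicts the second assumption. ∎
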